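# Summaries for $k$-Means That Survive Feature Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of clinical or financial records usually begins by dividing each feature by its standard deviation. That statistic depends on every record. It is unknown while a stream is being read or a site is preparing its summary, and it changes when records are deleted. We study how large a $k$-means summary must be to remain accurate under every choice of feature scales. Our approach quantizes each feature separately, so that its unknown scale cancels, and then thins the resulting grid by a rank argument. Every dataset in $\mathbb R^d$ has such a coreset of size $d^{O(\log k)}$ at constant accuracy, regardless of the number of records and the range of the scales. Earlier techniques give sizes exponential in $d$. The bound is optimal up to the constant in the exponent whenever $d\ge(\log k)^{1+\Omega(1)}$. In the same range, $d^{\Omega(\log k)}$ bits are needed merely to find approximate centers for standardized data in one pass, although polynomial space suffices with two passes. The summaries also allow exact federated unlearning that refits the scaler without contacting unaffected clients.

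## 1 Introduction

Laboratory results come in incompatible units, as do the balances, counts and rates in a credit file. Before running $k$-means, analysts therefore standardize the features, and they often go on to reweight or drop some of them. When the records arrive as a stream or belong to different institutions, clustering runs on a small summary. The usual guarantees for such summaries assume that the metric was fixed before the summary was built.

**Features, scales, and summaries.** A scale vector assigns a nonnegative weight to each feature in the squared distance. Standardization, min–max normalization, feature weighting and feature selection all have this form. A *rescaling coreset* is a weighted subset of the records that approximates the cost of every set of $k$ centers under every scale vector.

**Why feature weights are harder than record weights.** Reddy et al. (2026) face a related difficulty in socially fair clustering, where a deletion changes a group's size and hence the weight of all its records. They summarize each group separately. Within a group the unknown weight is a common factor, so it has no effect on the summary and can be applied afterwards. Their preprocessing is held fixed, and they note that a record's influence on a fitted scaler is not removed.

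Feature weights can also be separated, one feature at a time. However, group summaries recombine by a union, whereas feature summaries recombine by a product, which can have $k^d$ points. Some of these points are indispensable. If a late batch inflates the variance of all but five features, the clustering is decided by those five. A record that looked ordinary may then form a cluster of its own.

We are led to the following question: *how much of a dataset must be kept for $k$-means if the feature scales are revealed only after the rest has been discarded?*

**Our approach.** We round each feature to its own $k$ optimal one-dimensional centers. A rounded point can carry a large share of the cost only if most of the weight lies in $k$ cells of some coarser grid and the point lies in none of them. On $k+1$ cells, any function is a sum of terms that each read at most $\log_2(k+1)$ features. A rank argument then limits how many points can be singled out in this way, and importance sampling gives the coreset.

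**Contributions.** Throughout, $k,d\ge2$ and
$$s=\min\{d,\lfloor\log_2(k+1)\rfloor\}.$$

- *Quasi-polynomial summaries.* At constant accuracy, rescaling coresets of size $\binom ds\,d\,k^{O(\log 2s)}\log^2 d=d^{O(\log k)}$ exist and can be built in quasi-polynomial time (Theorem 1).
- *A matching lower bound.* Some inputs need $\binom ds$ records (Theorem 2). For fixed $k$, the exponent of $d$ is therefore determined to within one.
- *The cost of standardizing in one pass.* The same quasi-polynomial growth is sufficient and necessary for computing approximate centers of standardized data in one pass or one round (Theorems 3 and 4).
- *Unlearning the scaler.* Stored summaries reproduce retraining exactly, including the refitted scaler (Proposition 5).

Sections 3 and 4 give the construction and its size, and Section 5 gives the applications. All proofs are in the appendices.

## 2 Related Work

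For a fixed metric, $k$-means has streaming coresets of polynomial size; see Cohen-Addad et al. (2025) and the references there. Coresets that allow the metric to vary arise for Gaussian mixtures and projective clustering. Those constructions either assume bounded covariance eigenvalues (Lucic et al., 2018), or assume a bounded integer grid and have size exponential in $k$ and in the dimension of the fitted shapes (Varadarajan and Xiao, 2012; Feldman et al., 2019; Tukan et al., 2022). They give each center its own shape, while our centers share one scale vector. In clustering with missing values (Braverman et al., 2021), the ignored coordinates are part of the data and are not chosen by the query. The closest model is that of Cormode et al. (2021), in which a set of columns is chosen after the data have been summarized. They cite subspace clustering as a motivation and prove $2^{\Omega(d)}$ lower bounds for several frequency statistics. We know of no earlier bound for $k$-means under arbitrary rescaling that is subexponential in $d$, and of no superpolynomial lower bound.

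The principle of splitting the data so that a global normalizer cancels, and the same-seed replay argument, come from Reddy et al. (2026). Products of per-feature clusterings were used for vertically partitioned and relational data by Ding et al. (2016) and Curtin et al. (2020). Sensitivity sampling is due to Langberg and Schulman (2010) and Feldman and Langberg (2011). Bounding sensitivities by peeling layers is due to Varadarajan and Xiao (2012), and triangular systems play a similar role in code sparsification (Brakensiek and Guruswami, 2025). Our interpolation step is a standard fact, related to algebraic proofs of the Sauer–Shelah lemma (Smolensky, 1997). Sequences of tuples that increase in many coordinates were studied by Gowers and Long (2021); we prove the estimate we need by the usual entropy chain rule. What we add is the reduction from rescaled costs to grid cells, the quasi-polynomial bound on each layer, and the lower bounds.

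## 3 Problem Setting and Summary Construction

**Data, queries, and objective.** The input is a finite collection $X$ of records in $\mathbb R^d$ with weights $w_x>0$. A *query* consists of a scale vector $a\in\mathbb R_{\ge0}^d$ and a nonempty set $C\subset\mathbb R^d$ of at most $k$ centers. Write
$$\|y\|_a^2=\sum_j a_jy_j^2,\qquad f_{a,C}(x)=\min_{c\in C}\|x-c\|_a^2,\qquad F_X(a,C)=\sum_{x\in X}w_xf_{a,C}(x).$$

**What the summary must preserve.** A reweighted subset $X'\subseteq X$ is an *$\varepsilon$-rescaling coreset* if
$$|F_{X'}(a,C)-F_X(a,C)|\le\varepsilon F_X(a,C)$$
for every query. *Standardized $k$-means* asks for centers $C$, in the original coordinates, that minimize $F_X(a,C)$ when $w_x=1$ and $a_j=1/\sum_x(x_j-\bar x_j)^2$. Here $\bar x$ is the mean record, and a constant feature gets $a_j=0$.

### 3.1 Phase I: feature-separated anchors

For each feature $j$, compute an optimal weighted $k$-means solution $Z_j\subset\mathbb R$ for the values $x_j$, and let $E_j$ be its cost. Dynamic programming does this in polynomial time (Wu, 1991). We call the elements of $Z_j$ *anchors*. Let $q(x)$ round each coordinate of $x$ to a nearest anchor, so that $q(x)$ lies in the *grid* $Z_1\times\dots\times Z_d$. Put
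$$G=q(X),\qquad W_z=\sum_{x:q(x)=z}w_x\quad(z\in G).$$

### 3.2 Phase II: layers and sampling

*Resolutions.* Order the gaps between consecutive anchors of each feature by decreasing length, with fixed tie-breaking. A *resolution* is a vector $t\in\{0,\dots,k-1\}^d$. It cuts feature $j$ at its $t_j$ longest gaps, or at all gaps if there are fewer. This splits $Z_j$ into intervals and splits the grid into their products, the *$t$-cells*. Increasing $t_j$ refines the intervals of feature $j$.

A resolution is *sparse* if it has at most $s$ nonzero entries. It is *coarse for* a set $Y$ of grid points if $Y$ meets at most $k+1$ of its cells. Let $V(Y)\subseteq\mathbb R^Y$ be spanned by the cell indicators, restricted to $Y$, of all resolutions that are both sparse and coarse for $Y$.

**Algorithm 1: rescaling coreset with $M$ samples**

1. Run Phase I and order $G$ by nonincreasing $W_z$.
2. For $i=1,2,\dots$, until no points remain:
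   - Set $B_i=\varnothing$ and scan the remaining points in order.
   - Add the scanned point $z$ to $B_i$ if the indicator of $\{z\}$ lies in $V(B_i\cup\{z\})$.
   - After the scan, set $\ell(z)=i$ for each $z\in B_i$ and remove the *layer* $B_i$.
3. For each record, set
$$\sigma(x)=2\sum_{j:E_j>0}\frac{w_x(x_j-q(x)_j)^2}{E_j}+\frac{32k^3}{\ell(q(x))}\cdot\frac{w_x}{W_{q(x)}},\qquad \Sigma=\sum_x\sigma(x).\tag{1}$$
4. Draw $M$ records independently with probabilities $\sigma(x)/\Sigma$. Give each drawn record the weight $w_x\Sigma/(M\sigma(x))$.

The space $V(Y)$ contains the constants, so each scan accepts its first point and the loop terminates. No step uses a scale vector.

## 4 Summary Size Theory

**Theorem 1 (Rescaling coresets).** *Let $\varepsilon,\delta\in(0,1/2)$. For every weighted input, two successive runs of Algorithm 1 produce, with probability at least $1-\delta$, an $\varepsilon$-rescaling coreset of size at most*
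$$\binom ds\,d\,k^{O(\log 2s)}\,\varepsilon^{-2}\log^2\frac d{\varepsilon\delta}.\tag{2}$$
*The construction uses $(kd)^{O(\log k)}\operatorname{poly}(|X|,1/\varepsilon,\log(1/\delta))$ arithmetic operations.*

Since $\binom ds\le d^s$ and $s\le d$, the size is $d^{O(\log k)}$ for constant $\varepsilon$ and $\delta$. The proof has two parts. Appendix A shows that every layer is small. Appendix B shows that a point in layer $i$ carries an $O(k^3/i)$ share of the rounded cost of any query.

### 4.1 Why polynomial size is impossible

**Theorem 2 (Lower bound).** *There is a set $X\subseteq\{0,1\}^d$ of $\binom ds$ records such that every $\varepsilon$-rescaling coreset with $\varepsilon<1$ contains all of $X$. Moreover, any encoding of subsets of $X$ that determines all query costs within a finite factor needs $\binom ds$ bits. Both statements hold even for $a\in\{0,1\}^d$.*

Selecting $s$ binary features leaves $2^s$ patterns. The centers can occupy all but one, and the cost then reveals whether the last pattern occurs (Appendix C.1).

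If $d\ge(\log_2(k+1))^{1+\eta}$ for a constant $\eta>0$, then $\binom ds\ge(d/s)^s\ge d^{s\eta/(1+\eta)}$. In this range the optimal size at constant accuracy is
$$\boxed{d^{\Theta(\log k)}.}$$
For fixed $k$ and growing $d$, it lies between $\Omega(d^{s})$ and $O(d^{s+1}\log^2d)$.

## 5 One-Pass Clustering and Exact Unlearning

### 5.1 Standardizing while streaming

With two passes, an algorithm can compute the variances first and an ordinary coreset second. A single pass costs more.

**Theorem 3 (One-pass upper bound).** *For a stream of at most $n$ records, a one-pass algorithm storing $d^{O(\log k)}(\varepsilon^{-1}\log(n/\delta))^{O(1)}$ weighted records outputs an $\varepsilon$-rescaling coreset with probability at least $1-\delta$. With $2d+1$ further numbers it also outputs the standardizing scales. Any $\beta$-approximate solution on the coreset is then a $\beta\frac{1+\varepsilon}{1-\varepsilon}$-approximation for standardized $k$-means.*

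**Theorem 4 (One-pass lower bound).** *Let $k\ge3$, $r=\lfloor\log_2(k-1)\rfloor\le d$ and $\alpha\ge1$. Every one-pass algorithm that returns $\alpha$-approximate centers for standardized $k$-means with probability at least $2/3$ uses $\Omega\big(\binom dr\big)$ bits. The bound also applies to the longer message when two clients each send one message to a server. It holds for at most $n=\binom dr+k$ records with integer coordinates of magnitude $\operatorname{poly}(\alpha,n,d)$.*

Theorem 4 makes no assumption about what the algorithm stores. In the proof (Appendix C.2), the last $k$ records select $r$ features through their effect on the variances.

### 5.2 Replay with a refitted scaler

As in Reddy et al. (2026), a *slice* consists of one client's records from one demographic group. Each slice applies Theorem 1 with its own seeded random stream, and with $\delta$ divided by the number of slices. It sends its coreset, its record count, and its exact per-feature sums and sums of squares. The server computes the scaler and the group sizes, and runs any seeded clustering procedure on the coresets. Arithmetic, orderings and tie rules are deterministic.

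**Proposition 5 (Exact unlearning of the scaler and centers).** *Consider deletions that leave every group nonempty.*

1. *For every seed, rebuilding the slices that lost records and rerunning the server returns the same scaler and centers as training from scratch on the retained records.*
2. *Under ideal sampling, the following holds with probability at least $1-\delta$, simultaneously for all sets of withdrawing clients. Under the refitted scaler, the remaining summaries give every group-average cost of every set of at most $k$ centers within a factor $1\pm\varepsilon$.*

In particular, a whole-client withdrawal requires no message from any other client. Appendix D proves Theorem 3 and Proposition 5.

## 6 Limitations, Ethics, and Conclusion

At constant accuracy, the bounds of Theorems 1 and 2 differ by a factor $d\,k^{O(\log 2s)}\log^2d$. They do not determine the exponent when $d=O(\log k)$, and we have not optimized the dependence on $\varepsilon$. The constants are large, and we report no experiments. The upper bound covers only per-feature scaling. Allowing arbitrary linear maps forces $\binom dk$ records (Appendix C.1), and we prove no upper bound for that case.

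A coreset contains original records and offers no privacy. Proposition 5 is a same-seed statement about the released model and does not describe the erasure of old copies.

Separating the data so that global normalizers cancel thus extends from record weights to feature weights. The price is a summary of quasi-polynomial size, and no one-pass or one-round method can avoid it.

## AI Use Statement

An AI system developed the results and wrote this manuscript. The proofs have not been refereed or machine-checked.

## Reproducibility Statement

Section 3 specifies the construction, and the appendices contain complete proofs. External theorems are stated where they are used.

## References

- J. L. Bentley and J. B. Saxe. Decomposable searching problems I. *Journal of Algorithms*, 1980.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
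- J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.
- V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering with missing values. In *NeurIPS*, 2021.
- V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.
- G. Cormode, C. Dickens, and D. P. Woodruff. Subspace exploration: Bounds on projected frequency estimation. In *PODS*, 2021.
- R. Curtin, B. Moseley, H. Ngo, X. Nguyen, D. Olteanu, and M. Schleich. Rk-means: Fast clustering for relational data. In *AISTATS*, 2020.
- H. Ding, Y. Liu, L. Huang, and J. Li. $K$-means clustering with distributed dimensions. In *ICML*, 2016.
- D. Feldman, Z. Kfir, and X. Wu. Coresets for Gaussian mixture models of any shape. arXiv preprint, 2019.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.
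- W. T. Gowers and J. Long. The length of an $s$-increasing sequence of $r$-tuples. *Combinatorics, Probability and Computing*, 2021.
- S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. In *STOC*, 2004.
- I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In *SODA*, 2010.
- Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.
- M. Lucic, M. Faulkner, A. Krause, and D. Feldman. Training Gaussian mixture models at scale via coresets. *Journal of Machine Learning Research*, 2018.
- A. Reddy, Deeraj S K, M. W. Raza, and S. Prakash. Machine unlearning for federated socially fair $k$-means clustering. arXiv:2610.13717, 2026.
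- R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.
- M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. In *AISTATS*, 2022.
- K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *SODA*, 2012.
- X. Wu. Optimal quantization by matrix searching. *Journal of Algorithms*, 1991.

## Appendix A. Interpolation and the Size of a Layer

**Goal and strategy.** We first show that the acceptance test detects every coarse resolution, although it examines only sparse ones. We then bound the number of accepted points. Each comes with a function that equals one on it and zero on its predecessors, so these functions are linearly independent. The difficulty is that the space $V(Y)$ changes during the scan. Lemma 8 supplies a single small space that serves for all prefixes.

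For a set $J$ of features, $t|_J$ denotes $t$ with its entries outside $J$ set to zero. If $t$ is coarse for $Y$, then $t|_J$ is coarse for every subset of $Y$.

### A.1 Few cells need few features

**Lemma 6.** *If $t$ is coarse for $Y$, then the indicator of every $t$-cell, restricted to $Y$, lies in $V(Y)$.*

*Proof.* If $s=d$, then $t$ is sparse and there is nothing to prove. Otherwise $k+1<2^{s+1}$.

Say that a function on a product of $d$ finite sets has *order $p$* if it is a sum of functions that each depend on at most $p$ coordinates. We claim that if $U$ is a subset of the product with $|U|<2^{p+1}$, then every function $\phi$ on $U$ is the restriction of a function of order $p$.

We use induction on $|U|$, for all $p\ge0$ at once. A constant suffices when $|U|\le1$. Otherwise $p\ge1$, and some coordinate $j$ takes at least two values on $U$. Choose a value $v$ such that $U_1=\{u\in U:u_j=v\}$ satisfies $1\le|U_1|\le|U|/2<2^p$. By induction, $\phi$ agrees on $U\setminus U_1$ with some $\phi_0$ of order $p$, and $\phi-\phi_0$ agrees on $U_1$ with some $\phi_1$ of order $p-1$. Then $\phi_0+\mathbf 1[u_j=v]\,\phi_1$ has order $p$ and agrees with $\phi$ on $U$. This proves the claim.

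Identify each $t$-cell with its tuple of intervals. Apply the claim with $p=s$ to the at most $k+1$ cells that meet $Y$. A term depending only on the features in $J$, with $|J|\le s$, is a linear combination of indicators of $t|_J$-cells. The resolution $t|_J$ is sparse and coarse for $Y$. ∎

### A.2 Sequences that increase in most coordinates

**Lemma 7.** *Let $m\ge1$ and $t^1,\dots,t^L\in\{0,\dots,k-1\}^m$. Suppose that whenever $p<p'$, we have $t^{p'}_j>t^p_j$ for more than $3m/4$ indices $j$. Then $L\le k^{24}$.*

*Proof.* Let $h=\lfloor\log_2L\rfloor$. Index the first $2^h$ vectors by binary strings in lexicographic order. Let $P$ be a uniform string and put $T_j=t^P_j$. For a prefix $u$ of length $i-1<h$, let $\Delta_{u,j}$ be the total variation distance between the laws of $T_j$ given the prefixes $u0$ and $u1$.

Draw independent uniform extensions $p$ of $u0$ and $p'$ of $u1$. Of two independent, identically distributed variables, the second exceeds the first with probability at most $1/2$. Hence
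$$\Pr[t^{p'}_j>t^p_j]\le\tfrac12+\Delta_{u,j}.$$
By hypothesis, the left side averages more than $3/4$ over $j$. So $\Delta_{u,j}$ averages at least $1/4$.

Each of the two conditional laws is at distance $\Delta_{u,j}/2$ from their mixture. Pinsker's inequality therefore gives, in nats,
$$I(T_j;P_i\mid P_{<i}=u)\ge\Delta_{u,j}^2/2.$$
By convexity, the right side averages at least $1/32$ over $j$, for every $u$. The chain rule now yields
$$\ln k\ge\frac1m\sum_jI(T_j;P)=\frac1m\sum_j\sum_{i=1}^hI(T_j;P_i\mid P_{<i})\ge\frac h{32}.$$
Thus $L<2^{h+1}\le2k^{32\ln2}\le k^{24}$. ∎

### A.3 One space for all prefixes

Define $\rho(0)=1$ and $\rho(m)=k^{26}\,2^m\rho(\lfloor3m/4\rfloor)$ for $m\ge1$. The recursion takes at most $1+\log_{4/3}m$ steps, and its arguments sum to at most $4m$. Since $2^s\le k+1$,
$$\rho(s)\le16^s\,k^{26(1+\log_{4/3}s)}=k^{O(\log2s)}.\tag{3}$$

**Lemma 8.** *Let $b_1,\dots,b_N$ be grid points and let $J$ be a set of $m$ features. There is a subspace $H\subseteq\mathbb R^N$ of dimension at most $\rho(m)$ with the following property. If $t$ is supported in $J$ and coarse for $\{b_1,\dots,b_i\}$, and $Q$ is a $t$-cell, then some $\phi\in H$ satisfies $\phi(p)=\mathbf 1[b_p\in Q]$ for all $p\le i$.*

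*Proof.* We use induction on $m$. For $m=0$ there is only one cell, and the constants suffice. Let $m\ge1$ and $m'=\lfloor3m/4\rfloor$. For $t$ supported in $J$, let $\tau(t)$ be the largest $i$ such that $t$ is coarse for $\{b_1,\dots,b_i\}$. It is enough to treat $i=\tau(t)$.

*Leaders.* Process these resolutions in order of nonincreasing $\tau$. Declare $t$ a *leader* unless some existing leader $t^*$ has $t^*_j\ge t_j$ for at least $m/4$ features $j\in J$. The leaders, in order of creation, satisfy the hypothesis of Lemma 7, so there are at most $k^{24}$ of them. Every $t$ has a leader $t^*$, possibly itself, and a set $J'\subset J$ of size $m'$ such that
$$\tau(t^*)\ge\tau(t),\qquad t^*_j\ge t_j\quad\text{for all }j\notin J'.\tag{4}$$

*The space.* Consider each leader $t^*$, each of the at most $k+1$ of its cells $Q^*$ that meet $\{b_1,\dots,b_{\tau(t^*)}\}$, and each $J'\subset J$ of size $m'$. Apply the induction hypothesis to $J'$ and the subsequence indexed by
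$$I(t^*,Q^*)=\{p\le\tau(t^*):b_p\in Q^*\}.$$
Extend the resulting vectors by zero to $\mathbb R^N$, and let $H$ be the sum of all these spaces. Then
$$\dim H\le k^{24}(k+1)2^m\rho(m')\le\rho(m).$$

*The property.* Given $t$ and $Q$, choose $t^*$ and $J'$ as in (4), and fix a cell $Q^*$. In each feature outside $J'$, all points of $Q^*$ lie in one interval of $t$. On $Q^*$, the indicator of $Q$ is therefore either zero or the indicator of a $t|_{J'}$-cell.

The indices $p\le\tau(t)$ in $I(t^*,Q^*)$ form a prefix of that subsequence, and $t|_{J'}$ is coarse for this prefix. So $H$ contains a vector that agrees with $\mathbf 1[b_p\in Q]$ on this prefix and vanishes outside $I(t^*,Q^*)$. As $Q^*$ varies, the sets $I(t^*,Q^*)$ partition $\{1,\dots,\tau(t^*)\}$, which contains $\{1,\dots,\tau(t)\}$. The sum of these vectors is the required $\phi$. ∎

**Lemma 9 (Layer size).** *Every layer has at most $\binom ds\rho(s)$ points.*

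*Proof.* List the layer as $b_1,\dots,b_N$ in order of acceptance. Let $H$ be the sum of the spaces given by Lemma 8 over all sets $J$ of $s$ features.

By the acceptance test, the indicator of $\{b_i\}$ on $\{b_1,\dots,b_i\}$ is a combination of cell indicators of sparse resolutions that are coarse for this prefix. Replace each of these indicators by the vector from Lemma 8. This gives $\phi_i\in H$ with $\phi_i(i)=1$ and $\phi_i(p)=0$ for $p<i$. The vectors $\phi_1,\dots,\phi_N$ are linearly independent, so $N\le\dim H\le\binom ds\rho(s)$. ∎

## Appendix B. Proof of the Coreset Guarantee

**Goal and strategy.** We show that $\sigma(x)$ bounds the share of record $x$ in every query. The rounding error is charged to the one-dimensional optima. A grid point is charged to one point of at least its weight in each earlier layer. A uniform sampling theorem then gives Theorem 1.

**Notation.** Fix a query. Write $f=f_{a,C}$, $F=F_X(a,C)$ and $\widehat F=\sum_{z\in G}W_zf(z)$.

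### B.1 Rounding error

The $j$th coordinates of the centers form a feasible one-dimensional solution, and a minimum of sums is at least the sum of the minima. Therefore
$$\sum_xw_x\|x-q(x)\|_a^2=\sum_ja_jE_j\le\sum_ja_j\sum_xw_x\min_{c\in C}(x_j-c_j)^2\le F.\tag{5}$$
The triangle inequality gives $f(q(x))\le2f(x)+2\|x-q(x)\|_a^2$. Summing with weights and using (5),
$$\widehat F\le4F.\tag{6}$$

### B.2 From centers to cells

**Lemma 10.** *Let $z\in G$ have $f(z)>0$. There are a resolution $t$ and at most $k$ marked $t$-cells such that $z$ lies in no marked cell, and the points of $G$ outside the marked cells have total weight at most $4k^3\widehat F/f(z)$.*

*Proof.* For each $c\in C$, choose a feature $j(c)$ at random with
$$\Pr[j(c)=j]=\frac{a_j(z_j-c_j)^2}{\|z-c\|_a^2}.$$
The denominator is at least $f(z)>0$. Put
$$\theta_j=\min\{|z_j-c_j|/k: c\in C,\ j(c)=j\},$$
with $\theta_j=\infty$ if no center chose $j$. Let $t$ cut exactly those gaps of feature $j$ that are longer than $\theta_j$. Each resulting interval has length at most $(k-1)\theta_j$.

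For $c\in C$, consider the grid points $y$ with $|y_j-c_j|\le\theta_j/2$ for all $j$. No cut separates two of them, so they lie in one cell. Mark that cell if any such point exists. For $j=j(c)$, every point $y$ of this cell satisfies
$$|y_j-c_j|\le(k-\tfrac12)\theta_j<|z_j-c_j|.$$
Hence $z$ lies in no marked cell, whatever the random choices.

Now fix $y\in G$ and a center $c'$ attaining $f(y)$. If $y$ lies in no marked cell, then $|y_j-c'_j|>\theta_j/2$ for some $j$. By the definition of $\theta_j$, some $c\in C$ then satisfies
$$|z_j-c_j|<2k|y_j-c'_j|\qquad\text{at }j=j(c).$$
For a fixed $c$, this event has probability at most
$$\sum_j\frac{4k^2a_j(y_j-c'_j)^2}{\|z-c\|_a^2}\le\frac{4k^2f(y)}{f(z)}.$$
A union bound over $C$ shows that the expected weight outside the marked cells is at most $4k^3\widehat F/f(z)$. Some outcome does at least this well. ∎

### B.3 Sensitivities

Let $z\in G$ have $f(z)>0$, and take $t$ and the marked cells from Lemma 10. For each $i<\ell(z)$, scan $i$ rejected $z$. Let $B$ be the set that scan had accepted by then. All points of $B$ have weight at least $W_z$.

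Suppose $B$ lay inside the marked cells. Then $t$ would be coarse for $B\cup\{z\}$, and $z$ would be the only point of this set in its cell. By Lemma 6, the scan would have accepted $z$. So $B_i$ contains a point of weight at least $W_z$ outside the marked cells.

The layers are disjoint, and $z$ is also outside the marked cells. Lemma 10 and (6) give
$$\ell(z)\,W_zf(z)\le4k^3\widehat F\le16k^3F.\tag{7}$$
This inequality is trivial when $f(z)=0$.

For a record $x$,
$$w_xf(x)\le2\sum_ja_jw_x(x_j-q(x)_j)^2+2w_xf(q(x)).$$
Terms with $E_j=0$ vanish. For the others we use $a_j\le F/E_j$, which follows from (5). For the last term we use (7). Comparing with (1), we obtain
$$w_xf(x)\le\sigma(x)F.\tag{8}$$

There are at most $|G|$ layers, so Lemma 9 and (3) give
$$\Sigma\le2d+32k^3\binom ds\rho(s)(1+\ln|G|)\le\binom dsk^{O(\log2s)}(1+\ln|G|).\tag{9}$$
The term $2d$ is absorbed because $d\le\binom ds$ if $s<d$, and $d\le k$ if $s=d$. Since $|G|\le k^d$, we also have $\Sigma\le d^{O(\log k)}$.

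### B.4 Sampling

We use the following theorem of Li et al. (2001). Suppose a class of $[0,1]$-valued functions has pseudo-dimension at most $D$, and let $\gamma,\nu,\delta\in(0,1/2)$. Then
$$O\big(\gamma^{-2}\nu^{-1}(D\log(1/\nu)+\log(1/\delta))\big)$$
independent samples ensure, with probability at least $1-\delta$, that the mean $\mu$ and sample mean $\widehat\mu$ of every function in the class satisfy $|\widehat\mu-\mu|\le\gamma(\widehat\mu+\mu+\nu)$.

Queries with $F=0$ are preserved by every subset. For the others, put
$$\psi(x)=\frac{w_xf(x)}{\sigma(x)F}.$$
By (8), $\psi$ takes values in $[0,1]$. Its mean under the sampling law is $\mu=1/\Sigma$, and the cost of the weighted sample is $\Sigma F\widehat\mu$. Taking $\nu=1/\Sigma$ and $\gamma=\varepsilon/4$ gives
$$|\widehat\mu-\mu|\le\frac{3\gamma}{1-\gamma}\mu\le\varepsilon\mu.$$

To bound $D$, let $\lambda_x=w_x/\sigma(x)$, which does not depend on the query. The condition $\psi(x)\ge v$ is an intersection of at most $k$ halfspaces in the $2d+2$ variables $\lambda_xx_j^2$, $\lambda_xx_j$, $\lambda_x$ and $v$. Intersections of $k$ halfspaces in $\mathbb R^p$ have VC-dimension $O(pk\log k)$ (Blumer et al., 1989). Hence $D=O(dk\log k)$, and one run of Algorithm 1 succeeds with
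$$M=O\big(\varepsilon^{-2}\Sigma\,(dk\log k\log\Sigma+\log(1/\delta))\big).\tag{10}$$

*Proof of Theorem 1.* Run Algorithm 1 on $X$ and then on its output, each time with parameters $\varepsilon/3$ and $\delta/2$. The two errors compose to at most $\varepsilon$. The first output has size $d^{O(\log k)}\varepsilon^{-2}\log(1/\delta)$. In the second run, therefore,
$$\ln|G|=O\Big(\log k\cdot\log\frac d{\varepsilon\delta}\Big),\qquad\log\Sigma=O(\log k\log d).$$
Substituting into (9) and (10) gives (2).

Each run performs at most $|X|^2$ acceptance tests. A test enumerates at most $\binom dsk^s$ sparse resolutions and applies Gaussian elimination. This gives the stated running time. ∎

## Appendix C. Lower Bounds

Write $\mathbf 1_T$ for the indicator vector of $T\subseteq[d]$.

### C.1 Coresets and encodings

*Proof of Theorem 2.* Let $X=\{\mathbf 1_T:|T|=s\}$, with unit weights. For a set $S$ of size $s$, use the query
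$$a=\mathbf 1_S,\qquad C=\{\mathbf 1_U:U\subsetneq S\}.$$
It has $2^s-1\le k$ centers. If $T\ne S$, then $T\cap S\subsetneq S$, so $\mathbf 1_T$ has cost zero. The record $\mathbf 1_S$ has cost one.

Thus a weighted subset of $X$ has positive cost on this query exactly when it contains $\mathbf 1_S$. A coreset must contain every record, and an encoding must distinguish all $2^{\binom ds}$ subsets of $X$. ∎

**Arbitrary linear maps.** Suppose $k\le d$ and queries may apply any linear map. Take $X=\{\mathbf 1_T:|T|=k\}$. For $|S|=k$, use the map $x\mapsto\langle\mathbf 1_S,x\rangle$ and centers mapped to $0,\dots,k-1$. Again only $\mathbf 1_S$ has positive cost, so all $\binom dk$ records are needed.

### C.2 Standardized $k$-means

*Proof of Theorem 4.* In the Index problem, Alice holds $N$ bits and sends one message to Bob, who must report a bit whose position only he knows. Success probability $2/3$ requires $\Omega(N)$ bits, even with shared randomness (Kremer et al., 1999). We take $N=\binom dr$. Alice holds a family $\mathcal A$ of $r$-subsets of $[d]$, and Bob must decide whether it contains his set $S$.

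*The instance.* Put $n=N+k$ and
$$B=\lceil4k\sqrt{\alpha n}\,\rceil,\qquad L=\lceil4nkB^2\sqrt{\alpha d}\,\rceil.$$
Alice's records are $B\mathbf 1_T$ for $T\in\mathcal A$. Bob fixes some $j_0\in S$ and contributes exactly $k$ records:

- $B\mathbf 1_U$ for each of the $2^r-1$ proper subsets $U$ of $S$;
- the *decoy* $\mathbf 1_{\{j_0\}}$;
- $-iB\mathbf 1_S+L\mathbf 1_{[d]\setminus S}$ for $i=1,\dots,k-2^r$.

There is at least one record of the last kind. Bob's records have distinct integer projections onto $S$, and each has some coordinate in $S$ that is at most $1$.

*The scales.* If a feature takes two values at distance $\Delta$, its sum of squared deviations is at least $\Delta^2/2$. Features in $S$ take the values $0$ and $-B$, and have magnitude at most $kB$. The other features take the values $0$ and $L$. The standardizing scales therefore satisfy
$$\frac1{nk^2B^2}\le a_j\le\frac2{B^2}\quad(j\in S),\qquad a_j\le\frac2{L^2}\quad(j\notin S).\tag{11}$$
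Assign each of Alice's records with $T\ne S$ to $B\mathbf 1_{T\cap S}$. The total cost of these assignments is at most $\xi=2ndB^2/L^2$. The choice of $L$ gives
$$\alpha\xi\,nk^2B^2\le\tfrac18.\tag{12}$$

*If $S\notin\mathcal A$.* Using Bob's records as centers costs at most $\xi$. By (11) and (12), an $\alpha$-approximate solution has a center at Euclidean distance less than $1/2$ from each of Bob's records, measured on the coordinates in $S$. Their projections are at distance at least $1$ from one another, so this accounts for all $k$ centers. Every center therefore has a coordinate in $S$ below $3/2$, which is less than $B/2$.

*If $S\in\mathcal A$.* Use the same centers with the decoy replaced by $B\mathbf 1_S$, and assign the decoy to the origin. This costs at most $\xi+2/B^2$. An $\alpha$-approximate solution then has a center whose squared Euclidean distance from $B\mathbf 1_S$, measured on $S$, is at most
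$$\alpha\Big(\xi+\frac2{B^2}\Big)nk^2B^2\le\frac18+2\alpha nk^2<\frac{B^2}4.$$
All coordinates of this center in $S$ exceed $B/2$.

*The protocol.* Alice runs the streaming algorithm on her records and sends its memory. Bob appends his records and checks whether some output center has all its coordinates in $S$ above $B/2$. This solves Index. In the two-client setting, Alice sends her client's message and Bob simulates both the other client and the server. ∎

## Appendix D. Streaming and Replay

Two properties follow directly from the definition. A union of $\varepsilon$-rescaling coresets of disjoint inputs is an $\varepsilon$-rescaling coreset of the union. Taking a coreset of a coreset multiplies the two distortion factors.

*Proof of Theorem 3.* We use merge-and-reduce (Bentley and Saxe, 1980; Har-Peled and Mazumdar, 2004). Let $h=\lceil\log_2n\rceil$ and $\varepsilon'=\varepsilon/(8h)$. Let $M$ be the size in (2) for accuracy $\varepsilon'$ and failure probability $\delta/n$.

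Each block of $M$ arrivals forms a level-zero summary. Whenever two summaries have the same level, apply Theorem 1 to their union with fresh randomness, round each weight up to a power of $1+\varepsilon'$, and place the result one level higher. The rounding lets each weight be stored as an integer exponent.

There are fewer than $n$ reductions, so all succeed with probability at least $1-\delta$. Each record passes through at most $h$ of them. The union of the stored summaries and the unfinished block thus has distortion between $(1-\varepsilon')^h\ge1-\varepsilon$ and $(1+\varepsilon')^{2h}\le1+\varepsilon$. It contains $O(Mh)$ records. A reduction needs working space polynomial in $M$, because resolutions can be enumerated one at a time while a basis is maintained.

The count, the per-feature sums and the per-feature sums of squares determine the standardizing scales. The coreset is valid for these scales as it is for all others. Applying its guarantee to the returned centers and to the optimal centers gives the factor $\beta(1+\varepsilon)/(1-\varepsilon)$. ∎

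*Proof of Proposition 5.* A slice's message is a function of its own ordered records and its own random stream. It does not depend on the scaler or on any global group size. The stored message of an unaffected slice therefore equals the message that fresh training would compute, and affected slices are recomputed. In both executions the server has the same messages and the same random stream, so it returns the same scaler and centers. This proves part 1.

By a union bound, with probability at least $1-\delta$ every slice's summary is an $\varepsilon$-rescaling coreset. On that event, for any set of remaining clients and any group, the union of the corresponding summaries preserves that group's total cost under all scale vectors, including the refitted one. Dividing by the exact group size proves part 2. ∎
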